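\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}

\begin{document}
\title{Necessary and sufficient conditions for $L_p$ and almost sure estimation from ergodic data, and the tail index under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functionals of a marginal distribution can be estimated from every stationary ergodic sequence. The result covers all models on a countable space and all models with locally equicontinuous log-densities. A consistent estimator exists exactly when the functional is a continuous function of the law and of countably many lower semicontinuous concave functionals, and it can then be chosen to converge almost surely. Convergence in $L_p$ requires exactly one further condition. For the tail index the answer is explicit on regular classes. Under i.i.d.\ censoring, both modes of convergence are attainable if and only if the index is lower semicontinuous on the class. Under ergodic censoring, almost sure convergence requires continuity, and $L_p$ convergence also requires boundedness. Without such information no estimator is consistent, even for $\beta$-mixing data with exact Pareto tails. In general, neither mode of estimability implies the other.
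\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}

The tail index governs the extreme quantiles of a heavy tailed law. For i.i.d.\ data, Hill's estimator \cite{Hill} converges almost surely under regular variation alone \cite{DHM}. It was adapted to random censoring in \cite{BGDF,EFG}. Zhang, Liu, Pan and Politis \cite{ZLPP} used the truncation method of Vasiliev \cite{Vas} to obtain $L_p$ and almost sure convergence for censored i.i.d.\ data. They assume a known lower bound on the tail indices, and that the slowly varying factors satisfy
\begin{equation}\label{A2}
xL'(x)/L(x)=O(\log^{-\kappa}x)\quad\text{for some }\kappa>0 .
\end{equation}

Heavy tailed data are often dependent. Hsing \cite{Hsing}, Resnick and St\u aric\u a \cite{RS} and Drees \cite{Drees} treat such data under a time series model or under quantitative dependence conditions. Kulik et al.\ \cite{KSW} show that the usual limit theory can break down for slowly mixing Markov chains. In contrast, a mean or a survival function can be estimated under ergodicity alone. This raises two questions. What must be known about the tail for the same to be true of its index? Is the answer the same for $L_p$ and almost sure convergence?

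For i.i.d.\ data, general criteria for consistent estimation and testing go back to Le Cam and Schwartz \cite{LS} and Dembo and Peres \cite{DP}. For ergodic data, Adams and Nobel \cite{AN} proved that densities cannot be estimated, although a known bound on their variation makes this possible \cite{NMK}. Nobel \cite{Nobel} gave sufficient conditions for testing. Ryabko \cite{Ryabko} characterized the hypotheses on a finite alphabet that have consistent tests of prescribed level against their complement. Ornstein and Weiss \cite{OW07} identified the estimable isomorphism invariants. We know of no earlier characterization of the estimable functionals of the marginal law.

This paper gives such a characterization and answers both questions. The results are stated in section \ref{S_main}. Section \ref{S_gen} treats general functionals and section \ref{S_tail} the tail index. Section \ref{S_ex} contains examples, and section \ref{S_con} concludes.

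\subsection{Basic assumptions and main results}\label{S_main}

Let $\cP$ be a class of laws on a Polish space $\cW$, and let $\theta:\cP\to\mathbb R$. An estimator is any sequence of Borel statistics $T_n(W_1,\dots,W_n)$. Throughout, $0<p<\infty$. Table \ref{T_not} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{T_not}
\begin{tabular}{ll}
\hline\hline
$\widehat P_n$ & empirical law of $W_1,\dots,W_n$\\
$\|P-Q\|$ & total variation distance $\sup_A|P(A)-Q(A)|$\\
$Q\le CP$ & $Q(A)\le CP(A)$ for every Borel set $A$\\
$\bar F,\ \bar G$ & tail functions of the lifetime $X_i$ and the censoring time $Y_i$\\
$(Z_i,\delta_i)$ & the observation $(\min(X_i,Y_i),\one_{X_i\le Y_i})$\\
$\lambda_F(x)$ & local exponent $-x\bar F'(x)/\bar F(x)$\\
\hline\hline
\end{tabular}
\end{table}

\begin{definition}[Estimability]
The functional $\theta$ is estimable in probability, almost surely, or in $L_p$ if one estimator converges to $\theta(P)$ in that sense for every $P\in\cP$ and every stationary ergodic sequence $(W_i)$ with marginal law $P$.
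\end{definition}

If only i.i.d.\ sequences were admitted, the three notions would coincide. Indeed, one could take the median of the estimates from $\lfloor\sqrt n\rfloor$ disjoint blocks, truncate it at $\pm n$, and apply Hoeffding's inequality.

\medskip\noindent
Assumption B1: Within $\cP$, weak convergence implies convergence in total variation. Moreover, there are a countable Borel partition $(A_l)$ of $\cW$, laws $\nu_l$ on the cells $A_l$, and a constant $C\ge1$ such that
\[
C^{-1}P^\circ\le P\le CP^\circ\quad(P\in\cP),\qquad\text{where }P^\circ=\sum_lP(A_l)\nu_l .
\]

Every class on a countable discrete space satisfies B1. So does every class of positive densities on $\mathbb R^d$ or $[1,\infty)\times\{0,1\}$ whose logarithms are equicontinuous on compact sets. In that case take cells on which the logarithms oscillate by at most one, and use the theorems of Arzel\`a--Ascoli and Scheff\'e.

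\begin{definition}[Potential]
A potential is a map $u$ from the laws on $\cW$ to $[0,\infty]$ that depends only on the vector $(Q(A_l))_l$, is concave, and is lower semicontinuous for coordinatewise convergence of that vector.
\end{definition}

Examples are $\sum_lc_lQ(A_l)$ with $c_l\ge0$, and the entropy of the partition.

\begin{theorem}\label{Th_gen}
Suppose B1.

(a) The following are equivalent.
\begin{itemize}
\item[(i)] $\theta$ is estimable in probability.
\item[(ii)] $\theta$ is estimable almost surely.
\item[(iii)] There are bounded potentials $u_1,u_2,\dots$ with the following property. If $P_k\to P$ weakly within $\cP$ and $u_j(P_k)\to u_j(P)$ for every $j$, then $\theta(P_k)\to\theta(P)$.
\end{itemize}

(b) $\theta$ is estimable in $L_p$ if and only if (iii) holds and there are potentials $v_1,v_2,\dots$ such that, for every $P\in\cP$,
\begin{equation}\label{D}
|\theta(P)|^p\le k+v_k(P)\ \text{ for all }k,\qquad \lim_{k\to\infty}v_k(P)=0 .
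\end{equation}
In that case one estimator converges both in $L_p$ and almost surely.
\end{theorem}

Now let $\cF$ be a class of continuous laws on $[1,\infty)$ with $\bar F(x)=L_F(x)x^{-1/\gamma(F)}$, where $L_F$ is slowly varying and $\gamma(F)>0$. We give $\cF$ the topology of weak convergence. The censoring law is unknown. It may be any law on $(1,\infty]$ whose tail function is continuous and positive on $[1,\infty)$, so uncensored data are included. Estimators are functions of the pairs $(Z_i,\delta_i)$.

\begin{definition}[Two censoring schemes]
Under i.i.d.\ censoring, $(X_i)$ is stationary and ergodic, and $(Y_i)$ is i.i.d.\ and independent of $(X_i)$. Under ergodic censoring, the sequence of pairs $(X_i,Y_i)$ is stationary and ergodic, and $X_1$ is independent of $Y_1$. In both schemes $X_1$ has law $F\in\cF$, and estimability refers to all sequences of the scheme.
\end{definition}

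The first scheme is contained in the second. The next assumption is used only for the converse statements.

\medskip\noindent
Assumption B2: The functions $\lambda_F$, $F\in\cF$, are continuous and positive on $[1,\infty)$, tend to $1/\gamma(F)$, and have a common upper bound $b$. Within $\cF$, weak convergence implies convergence in total variation.

\begin{theorem}[I.i.d.\ censoring]\label{Th_iid}
If $\gamma$ is lower semicontinuous on $\cF$, then one estimator converges to $\gamma(F)$ almost surely and in every $L_p$ under i.i.d.\ censoring.

Conversely, suppose B2 and that $\{\lambda_F:F\in\cF\}$ is closed under the pointwise maximum of two functions. If $\gamma$ is estimable in probability, even for one known censoring law, then it is lower semicontinuous on $\cF$.
\end{theorem}

\begin{theorem}[Ergodic censoring]\label{Th_erg}
Suppose B2. Under ergodic censoring:

(a) $\gamma$ is estimable almost surely, or in probability, if and only if it is continuous on $\cF$;

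(b) $\gamma$ is estimable in $L_p$ if and only if it is continuous and bounded on $\cF$.

\noindent The ``if'' statements hold without B2.
\end{theorem}

Condition \eqref{A2} with an unspecified constant does not make $\gamma$ lower semicontinuous. The resulting obstruction persists under $\beta$-mixing when no mixing rate is given.

\begin{theorem}\label{Th_mix}
Consider i.i.d.\ censoring with any fixed law. Suppose $T_n\to1/2$ in probability whenever $(X_i)$ is stationary and $\beta$-mixing, with a continuous positive marginal density on $[1,\infty)$ that is eventually proportional to $x^{-3}$. Then there is a stationary $\beta$-mixing sequence with $\bar F(x)=1/x$, so that $\gamma(F)=1$, for which $T_n\to1/2$ almost surely along a subsequence.
\end{theorem}

\section{$L_p$ and almost sure convergence for general functionals}\label{S_gen}

We first construct a complete metric space of ergodic sequences. Let $(U_i^{(l)})_{i\ge1}$, $l=1,2,\dots$, be independent stationary Markov chains with uniform marginals on $[0,1]$. At each step the $l$th chain is redrawn with probability $1/l$ and otherwise keeps its value. The sequence $U_i=(U_i^{(l)})_l$ is mixing in the ergodic-theoretic sense, being a product of mixing sequences.

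Fix a $\sigma$-finite measure $\nu$ on $\cW$. A \emph{kernel} $m$ assigns measurably to each $y\in[0,1]^{\mathbb N}$ a law $m(y)\ll\nu$. Given $(U_i)$, draw the $W_i$ independently from $m(U_i)$. Then $(W_i)$ is stationary and ergodic, with marginal $\bar m=\E\,m(U_1)$. We write $\Pr_m$ and $\E_m$ for this sequence.

The kernels form a closed subset $\cK$ of a separable $L_1$ space, with metric
\[
d(m,m')=\E\|m(U_1)-m'(U_1)\|\le1 .
\]
Put $\cK_P=\{m:\bar m=P\}$. Call a kernel \emph{finite} if it depends on finitely many coordinates. Finite kernels are dense in $\cK_P$, because the conditional expectations of $m$ given the first $J$ coordinates converge to $m$.

In lemmas \ref{L_ker}--\ref{L_dom}, statistics may also depend on auxiliary variables that have a fixed law and are independent of $(W_i)$. This will cover i.i.d.\ censoring.

\begin{lemma}\label{L_ker}
(a) The laws of $(W_1,\dots,W_n)$ under $m$ and $m'$ are within $n\,d(m,m')$ in total variation. Hence $\cK_P$ is closed, and $m\mapsto\E_m\phi$ is lower semicontinuous for every statistic $\phi\ge0$.

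(b) For $m\in\cK_P$ and $Q\ll\nu$ there is $m'\in\cK_Q$ with $d(m,m')\le\|P-Q\|$, such that $m'(y)$ is a function of $m(y)$.

(c) Let $m^*,m_0,\dots,m_s$ be finite kernels that do not use coordinate $l$. Divide $[0,1]$ into intervals of lengths $w_0,\dots,w_s$. Define their \emph{splice} by $m(y)=m_i(y)$ when the $l$th coordinate of $y$ lies in the $i$th interval. Then
\[
\bar m=\sum_iw_i\bar m_i,\qquad d(m,m^*)=\sum_iw_id(m_i,m^*),
\]
and $\E_m\phi\ge(1-n/l)\sum_iw_i\E_{m_i}\phi$ for every statistic $\phi\ge0$ of $n<l$ observations.
\end{lemma}

\begin{proof}
(a) Condition on $(U_i)$ and use the subadditivity of total variation over products. For semicontinuity, write $\phi$ as the supremum of its truncations.

(b) Let $f$ and $g$ be the densities of $P$ and $Q$. Draw $w$ from $m(y)$ and keep it with probability $\min(1,g(w)/f(w))$. Otherwise redraw it from the density proportional to $(g-f)_+$. The new marginal is $Q$, and a redraw has probability $\|P-Q\|$.

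(c) The identities follow from the independence of the coordinates. With probability at least $1-n/l$, the $l$th chain is not redrawn up to time $n$. Given this event, the sample has law $\sum_iw_i\Pr_{m_i}$.
\end{proof}

The next lemma shows that convergence for all sequences forces a uniform bound over certain mixtures. Baire's theorem here takes the place of the diagonal constructions in \cite{OW90,AN}.

\begin{lemma}\label{L_Baire}
Let $P\ll\nu$, and let $\phi_n\ge0$ be statistics of $n$ observations with $\E_m\phi_n\to0$ for every $m\in\cK_P$. Let $\eta>0$, and let $O\subset\cK$ be an open set meeting $\cK_P$. Then there are $N$, $r>0$ and an open set $O'\subset O$ meeting $\cK_P$ such that
\begin{equation}\label{stab}
\sum_{i=1}^sw_i\E_{m_i}\phi_n\le\eta\qquad(n\ge N)
\end{equation}
whenever $w_i>0$, $\sum_iw_i\bar m_i\le P$, and either all $m_i\in O'$ or $\sum_iw_i\le r$.
\end{lemma}

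\begin{proof}
The closed sets $\{m\in\cK_P:\E_m\phi_n\le\eta/2\text{ for all }n\ge N\}$ cover the complete space $\cK_P$. By Baire's theorem, one of them contains all members of $\cK_P$ in a closed ball lying in $O$. We may take its centre to be a finite kernel $m^*\in\cK_P$. Let $r$ be its radius and $O'$ the corresponding open ball.

Since $\sum_iw_i\le1$, either alternative gives $\sum_iw_id(m_i,m^*)\le r$. We may assume that the $m_i$ are finite. Indeed, conditioning on sufficiently many coordinates preserves their marginals and does not increase their distances to $m^*$, and \eqref{stab} passes to the limit by lower semicontinuity.

Put $w_0=1-\frac12\sum_iw_i$ and define a law $Q_0$ by $P=w_0Q_0+\frac12\sum_iw_i\bar m_i$. Then
\[
w_0\|Q_0-P\|\le\tfrac12\sum_iw_i\|\bar m_i-P\|\le r/2 .
\]
Lemma \ref{L_ker}(b) gives a finite $m_0\in\cK_{Q_0}$ with $w_0d(m_0,m^*)\le r/2$. Splice $m_0,m_1,\dots,m_s$ with weights $w_0,w_1/2,\dots,w_s/2$ at a large coordinate $l$. The result has marginal $P$ and lies within $r$ of $m^*$. Therefore $(1-n/l)\frac12\sum_iw_i\E_{m_i}\phi_n\le\eta/2$ for $N\le n<l$. Let $l\to\infty$.
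\end{proof}

Two necessary conditions follow. They do not require B1.

\begin{lemma}\label{L_dom}
Let $P\in\cP$ and $1\le M<\infty$.

(a) Suppose $\theta$ is estimable in probability. If $Q_k\in\cP$, $Q_k\le MP$ and $\|Q_k-P\|\to0$, then $\theta(Q_k)\to\theta(P)$.

(b) If $\theta$ is estimable in $L_p$, it is bounded on $\{Q\in\cP:Q\le MP\}$.
\end{lemma}

\begin{proof}
Use lemma \ref{L_Baire} with $\nu=P$ and $O=\cK$.

(a) Take $\phi_n=\one_{|T_n-\theta(P)|>\epsilon}$ and $\eta=1/(2M)$. For large $k$, lemma \ref{L_ker}(b) gives $m\in O'\cap\cK_{Q_k}$. With the single weight $1/M$, \eqref{stab} gives $\E_m\phi_n\le1/2$ for $n\ge N$. Since $T_n\to\theta(Q_k)$ under $m$, we get $|\theta(Q_k)-\theta(P)|\le\epsilon$.

(b) Take $\phi_n=|T_n-\theta(P)|^p$, $\eta=1$, the constant kernel $Q$, and the weight $w=\min(r,1/M)$. Fatou's lemma gives $w|\theta(Q)-\theta(P)|^p\le1$.
\end{proof}

For sufficiency we use Kingman's theorem \cite{Kingman}. If $S_{a,c}\ge S_{a,b}+S_{b,c}$ is a stationary superadditive array over an ergodic sequence and $S_{0,n}/n$ is uniformly bounded, then $S_{0,n}/n\to\lim_k\E S_{0,k}/k$ almost surely.

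\begin{lemma}\label{L_pot}
Let $u$ be a potential and $(W_i)$ a stationary ergodic sequence with marginal $P$. Then $\E u(\widehat P_n)\le u(P)$, and $\liminf_nu(\widehat P_n)\ge u(P)$ almost surely. If $u$ is bounded, then $u(\widehat P_n)\to u(P)$ almost surely.
\end{lemma}

\begin{proof}
The vector $(\widehat P_n(A_l))_l$ takes countably many values and has mean $(P(A_l))_l$. A nonnegative concave function satisfies Jensen's inequality for countable mixtures: merge all but finitely many terms and discard the merged term. This proves the first claim. The second follows from Birkhoff's theorem and lower semicontinuity.

For the third, let $S_{a,b}$ be $b-a$ times the value of $u$ at the empirical law of $W_{a+1},\dots,W_b$. Concavity makes this array superadditive. So $u(\widehat P_n)$ converges almost surely to $\lim_k\E u(\widehat P_k)\le u(P)$, and the second claim gives equality.
\end{proof}

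We also need a plug-in rule. Let $\Phi$ be continuous on a subset $S$ of a separable metric space, and let $(s_i)$ be dense in $S$. If $V_n\to v\in S$, then the first nearest point to $V_n$ among $s_1,\dots,s_n$ also tends to $v$. Evaluating $\Phi$ there gives a Borel function of $V_n$ that tends to $\Phi(v)$.

\begin{proof}[Proof for theorem \ref{Th_gen}]
\emph{Step 1: sufficiency.} Suppose (iii). By Birkhoff's theorem and lemma \ref{L_pot},
\[
(\widehat P_n,u_1(\widehat P_n),u_2(\widehat P_n),\dots)\to(P,u_1(P),u_2(P),\dots)\quad\text{a.s.}
\]
The plug-in rule gives an estimator $T_n$ as in (ii), and (ii) implies (i).

If \eqref{D} also holds, truncate $T_n$ at $\pm b_n$, where
\[
b_n^p=\inf_k\{k+v_k(\widehat P_n)\},
\]
and call the result $T_n'$. Lemma \ref{L_pot}, applied to the finitely many $k<|\theta(P)|^p$, gives $\liminf b_n\ge|\theta(P)|$. Hence $T_n'\to\theta(P)$ almost surely. Also
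\[
\sup_n\E(|T_n'|^p-k)_+\le\sup_n\E v_k(\widehat P_n)\le v_k(P)\to0 .
\]
Thus $|T_n'|^p$ is uniformly integrable, and $T_n'$ converges in $L_p$.

\emph{Step 2: a countable family of kernels.} From now on, let $T_n$ be consistent in probability, and take $\nu=\sum_l2^{-l}\nu_l$. For each finite union $A$ of cells, choose a countable dense subset of
\[
\{m\in\cK:\bar m(A)=1,\ \bar m\le C\bar m^\circ\}.
\]
Let $D$ be the union of these subsets. Pass to a subsequence of sample sizes along which, for every $m\in D$, the lower median of $T_n$ under $m$ has a limit $\tau(m)\in[-\infty,\infty]$.

Call a finite family of kernels $m_i\in D$ and weights $w_i>0$ \emph{admissible for $Q$} if $\sum_iw_i\bar m_i(A_l)\le Q(A_l)$ for all $l$. For $Q\in\cP$, B1 then gives
\begin{equation}\label{adm}
\sum_iw_i\bar m_i\le CQ^\circ\le C^2Q .
\end{equation}
In analogy with the reduced function of potential theory, define for $\psi:D\to[0,\infty]$
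\[
u_\psi(Q)=\sup\Big\{\sum_iw_i\psi(m_i):(m_i,w_i)\text{ admissible for }Q\Big\},
\]
where the empty family is allowed. This function is concave, because admissible families can be mixed. It is lower semicontinuous, because a family involves only finitely many cells and so, after multiplication by any factor below one, stays admissible near $Q$. Hence $u_\psi$ is a potential, and $u_\psi\le\sup\psi$.

\emph{Step 3: approximation.} Let $Q\in\cP$, $\epsilon>0$, and let $O$ be an open set meeting $\cK_Q$. We claim that some $m\in D\cap O$ satisfies
\begin{equation}\label{app}
\bar m(A_l)\le2Q(A_l)\ \text{ for all }l,\qquad|\tau(m)-\theta(Q)|\le\epsilon .
\end{equation}
Apply lemma \ref{L_Baire} at $Q$, with $\phi_n=\one_{|T_n-\theta(Q)|>\epsilon}$ and $\eta=1/(8C^2)$. Let $A$ be a finite union of cells of positive $Q$-mass, with $Q(A)>1/2$. If $Q(A)$ is close enough to one, lemma \ref{L_ker}(b) gives a kernel in $O'$ with marginal $Q(\cdot\mid A)$. By B1 it belongs to the set associated with $A$ in step 2. A sufficiently close member $m$ of the chosen dense subset lies in $O'$ and satisfies the first part of \eqref{app}.

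By \eqref{adm}, $\bar m\le2C^2Q$. So \eqref{stab} gives $\E_m\phi_n\le1/4$ for large $n$. The median of $T_n$ is then within $\epsilon$ of $\theta(Q)$, which proves the claim.

\emph{Step 4: (i) implies (iii).} Let $O$ range over a countable base of $\cK$, and $I$ over the compact intervals with rational endpoints. Let $u_{O,I}$ be $u_\psi$ for $\psi(m)=\one_{m\in O,\ \tau(m)\notin I}$. We show that these potentials satisfy (iii).

Fix $P\in\cP$ and an interval $I$ with $\theta(P)$ in its interior. Apply lemma \ref{L_Baire} with $\phi_n=\one_{T_n\notin I}$ and $\eta=1/(8C^2)$. Choose a basic set $O\subset O'$ meeting $\cK_P$. If $\tau(m)\notin I$, then $\E_m\phi_n\ge1/2$ eventually along the subsequence. Hence \eqref{stab} and \eqref{adm} give
\[
u_{O,I}(P)\le2C^2\eta=1/4 .
\]
Now let $P_k\to P$ as in (iii). By B1 and lemma \ref{L_ker}(b), $O$ meets $\cK_{P_k}$ for large $k$. If $\theta(P_k)\notin I$ for such a $k$, then step 3 with the weight $1/2$ gives $u_{O,I}(P_k)\ge1/2$. This can happen only finitely often, since $u_{O,I}(P_k)\to u_{O,I}(P)$. As $I$ is arbitrary, $\theta(P_k)\to\theta(P)$.

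\emph{Step 5: necessity of \eqref{D}.} Suppose $T_n$ is consistent in $L_p$. Let $v_k=u_\psi$ for $\psi=2(|\tau|^p-k)_+$. Step 3 gives $v_k\ge(|\theta|^p-k)_+$ on $\cP$.

Fix $P\in\cP$ and $\eta>0$, and apply lemma \ref{L_Baire} with $\phi_n=|T_n-\theta(P)|^p$. Take $k>|2\theta(P)|^p$ so large that $2^{-p-1}rk>\eta$. If $|\tau(m)|^p>k$, then along the subsequence
\[
\liminf_n\E_m\phi_n\ge\tfrac12|\tau(m)-\theta(P)|^p\ge2^{-p-1}|\tau(m)|^p .
\]
Consider a family of such kernels that is admissible for $P$, and put $w_i'=w_i/C^2$. If $\sum_iw_i'>r$, we could scale the weights down to total $r$, and \eqref{stab} would give $2^{-p-1}rk\le\eta$. So $\sum_iw_i'\le r$, and \eqref{stab} gives $\sum_iw_i'|\tau(m_i)|^p\le2^{p+1}\eta$. Thus $v_k(P)\le2^{p+2}C^2\eta$ for all large $k$.
\end{proof}

\section{$L_p$ and almost sure convergence of tail index estimators}\label{S_tail}

Theorem \ref{Th_gen} explains why theorem \ref{Th_iid} is one-sided. For uncensored data take the cells $A_l=[e^{l-1},e^l)$. The moment $M_s(F)=\sum_le^{sl}F(A_l)$ is finite for $s<1/\gamma(F)$ and infinite for $s>1/\gamma(F)$. Convergence of the potentials $1-e^{-M_s}$, for rational $s>0$, therefore forces $\limsup\gamma(F_k)\le\gamma(F)$. Only the opposite inequality has to come from the class.

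To carry this over to censored data, put $R_n(x)=\sum_{i\le n}\one_{Z_i\ge x}$ and $a=n^{1/4}$, and define the Nelson--Aalen type statistics
\begin{gather*}
\widehat S_n(x)=\exp\Big(-\sum_{i\le n:\,Z_i\le x}\frac{\delta_i}{R_n(Z_i)}\Big),\qquad
\widehat\Lambda_n(x)=\sum_{i\le n:\,Z_i\le x}\frac{(1-\delta_i)\one_{R_n(Z_i)\ge a^2}}{R_n(Z_i)},\\
\widetilde S_n(x)=\frac{R_n(x)}n\exp\Big(\frac a{a+1}\widehat\Lambda_n(x)\Big).
\end{gather*}

\begin{lemma}\label{L_NA}
(a) Under ergodic censoring, $\widehat S_n(x)$ and $\widetilde S_n(x)$ tend to $\bar F(x)$ almost surely for each $x$.

(b) Under i.i.d.\ censoring, outside an event $B_n$ of probability at most $e^{-a}$,
\[
\widetilde S_n(x)\le\frac{e\,R_n(x)}{n\bar G(x)}\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
(a) Birkhoff's theorem and monotonicity give $R_n/n\to\bar F\bar G$ uniformly on $[1,x]$, where the limit is bounded away from zero. Hence
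\[
-\log\widehat S_n(x)=\frac1n\sum_{i\le n}\frac{\delta_i\one_{Z_i\le x}}{\bar F(Z_i)\bar G(Z_i)}+o(1)\to\int_1^x\frac{dF}{\bar F}=-\log\bar F(x).
\]
In the same way $\widehat\Lambda_n(x)\to\Lambda(x):=-\log\bar G(x)$, which gives the limit of $\widetilde S_n(x)$.

(b) Condition on the lifetimes. The process $N(x)=\sum_{i\le n}(1-\delta_i)\one_{Z_i\le x}$ has unit jumps and compensator $\int_1^xR_n\,d\Lambda$. The process $H=a\one_{R_n\ge a^2}/R_n$, with $0/0=0$, is predictable and at most $1/a\le1$. Therefore
\[
\exp\Big(\int_1^xH\,dN-\int_1^x(e^H-1)R_n\,d\Lambda\Big)
\]
is a nonnegative local martingale starting at one \cite[Chapter II]{ABGK}. By the maximal inequality, it ever exceeds $e^a$ with probability at most $e^{-a}$. Since $(e^H-1)R_n\le H(1+H)R_n\le a+1$, we otherwise have $a\widehat\Lambda_n\le(a+1)\Lambda+a$ everywhere. This gives the bound.
\end{proof}

\begin{proof}[Proof for theorem \ref{Th_iid}]
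Identify tail functions with their restrictions to the rationals, and let $\rho$ metrize pointwise convergence there. On $\cF$ this is weak convergence. Put
\[
g_j(S)=\inf_{F'\in\cF}\{\gamma(F')+j\rho(S,\overline{F'})\}.
\]
Each $g_j$ is Lipschitz, and lower semicontinuity gives $g_j(\bar F)\uparrow\gamma(F)$ for $F\in\cF$. Define
\begin{equation}\label{est}
h_{n,j}=\frac j{\max\{1,-\log\widetilde S_n(e^j)\}},\qquad
\widehat\gamma_n=\min\Big\{n,\ \sup_{j\ge1}\min\big(g_j(\widehat S_n),h_{n,j}\big)\Big\},
\end{equation}
with $h_{n,j}=0$ if $\widetilde S_n(e^j)=0$. Write $\gamma=\gamma(F)$.

By lemma \ref{L_NA}(a), the $j$th term of the supremum converges almost surely as $n\to\infty$. Its limit is at most $\gamma$. That limit tends to $\gamma$ as $j\to\infty$, because $-\log\bar F(e^j)\sim j/\gamma$. Hence $\liminf\widehat\gamma_n\ge\gamma$.

It remains to control large $j$ uniformly in $n$. Fix $0<s<1/\gamma$ and set
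\[
f(z)=\sum_{j\ge1}\frac{e^{sj}\one_{z\ge e^j}}{\bar G(e^j)},\qquad
\Delta_n=1+\log^+\Big(\frac1n\sum_{i\le n}f(Z_i)\Big).
\]
We have $\E f(Z_1)=\sum_je^{sj}\bar F(e^j)<\infty$. So $\sup_n\Delta_n<\infty$ almost surely by Birkhoff's theorem, and $\sup_n\E e^{\Delta_n}<\infty$. Outside $B_n$, lemma \ref{L_NA}(b) gives $-\log\widetilde S_n(e^j)\ge sj-\Delta_n$, and therefore
\begin{equation}\label{hb}
h_{n,j}\le\frac j{\max(1,sj-\Delta_n)}\le\frac{1+\Delta_n}s\qquad\text{for all }j .
\end{equation}
Almost surely only finitely many $B_n$ occur. Given $\epsilon>0$, the first inequality in \eqref{hb} then yields a finite random $J$ such that $\sup_{j>J}h_{n,j}\le1/s+\epsilon$ for all large $n$. The terms with $j\le J$ have limits at most $\gamma$. Letting $\epsilon\downarrow0$ and $s\uparrow1/\gamma$ gives $\widehat\gamma_n\to\gamma$ almost surely.

The second inequality in \eqref{hb} gives $\E\widehat\gamma_n^{\,q}\le s^{-q}\E(1+\Delta_n)^q+n^qe^{-n^{1/4}}=O(1)$ for every $q>0$. Convergence in every $L_p$ follows.

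For the converse, suppose $F_k\to F$ in $\cF$ and $\gamma(F_k)\le\gamma(F)-\epsilon$. Let $F_k^*\in\cF$ have local exponent $\max(\lambda_{F_k},\lambda_F)$. Its tail lies below both $\bar F_k$ and $\bar F$. Hence
\[
\gamma(F_k^*)\le\gamma(F)-\epsilon,\qquad F_k^*\le(b/\inf\lambda_F)\,F\ \text{ as measures}.
\]
By B2, $\|F_k-F\|\to0$, so $\lambda_{F_k}\to\lambda_F$ in $L_1$ on compact sets. Thus $F_k^*\to F$ weakly, and so in total variation. This contradicts lemma \ref{L_dom}(a), applied to $W_i=X_i$ with the $Y_i$ as auxiliary variables.
\end{proof}

When the censoring times are also dependent, a stretch of light tailed censoring times can make the lifetimes look heavier tailed than they are. The next proof exploits this.

\begin{proof}[Proof for theorem \ref{Th_erg}]
If $\gamma$ is continuous, apply the plug-in rule to $\widehat S_n$ and use lemma \ref{L_NA}(a). The estimator takes values in $\gamma(\cF)$, so it also converges in $L_p$ when $\gamma$ is bounded.

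For the converses, let $P_{F,G}$ be the law of $(Z_1,\delta_1)$. Every stationary ergodic sequence with this marginal arises under ergodic censoring. To see this, draw the pairs $(X_i,Y_i)$ independently from their conditional laws under $F\otimes G$ given $(Z_i,\delta_i)$. So lemma \ref{L_dom} applies to $\theta(P_{F,G})=\gamma(F)$. With respect to $dx/x$, the density of $P_{F,G}$ is $\lambda_F\bar F\bar G$ on $\{\delta=1\}$ and $\lambda_G\bar F\bar G$ on $\{\delta=0\}$.

Fix $F\in\cF$, let $\bar G(x)=1/x$, and put $M=2\max(b/\inf\lambda_F,\,1+b)$.

(a) Let $F_k\to F$. For large $k$ choose $t_k\to\infty$ with $\bar F_k\le2\bar F$ on $[1,t_k]$. Let $\lambda_{G_k}$ equal $1$ up to $t_k-1$, equal $1+b$ from $t_k$ on, and be linear in between. Beyond $t_k$ we have $\lambda_{F_k}+\lambda_{G_k}\ge\lambda_F+\lambda_G$. Hence $\bar F_k\bar G_k\le2\bar F\bar G$ everywhere, and $P_{F_k,G_k}\le MP_{F,G}$. Moreover
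\[
\|P_{F_k,G_k}-P_{F,G}\|\le\|F_k-F\|+\|G_k-G\|\to0 .
\]
Lemma \ref{L_dom}(a) gives $\gamma(F_k)\to\gamma(F)$.

(b) Continuity follows from (a). Let $\bar G_*(x)=x^{-1-b}$. For every $F_*\in\cF$ we have $\bar F_*\bar G_*\le x^{-1-b}\le\bar F\bar G$, so $P_{F_*,G_*}\le MP_{F,G}$. By lemma \ref{L_dom}(b), $\gamma$ is bounded on $\cF$.
\end{proof}

\begin{proof}[Proof for theorem \ref{Th_mix}]
Let $P$ have density $x^{-2}$ on $[1,\infty)$. For $0<\eta\le1/2$, let $Q_\eta$ have density
\[
\frac{x^{-2}\min\{1,1/(2\eta x)\}}{1-\eta}.
\]
Then $P=(1-\eta)Q_\eta+\eta Q_\eta'$ for a law $Q_\eta'$, and $\|Q_\eta-P\|\le\eta$. We again treat the $Y_i$ as auxiliary variables.

The indicator that $U_i^{(l)}$ lies in a given interval of length $\eta$ is a two-state Markov chain. Its $\beta$-mixing coefficient at lag $h$ is at most $2\eta(1-1/l)^h$. These coefficients are subadditive over countably many independent sequences, and do not increase under coordinatewise maps \cite[Section 5]{Bradley}. So a kernel that depends only on such indicators, with distinct $l_j$ and $\sum_j\eta_j<\infty$, generates a sequence with
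\[
\beta(h)\le\sum_j2\eta_j(1-1/l_j)^h\to0 .
\]
All kernels below are of this kind.

Start with the constant kernel $m_0=P$ and $n_0=1$. Given $m_{j-1}\in\cK_P$, put $\eta_j=2^{-j}/n_{j-1}$. Use lemma \ref{L_ker}(b) to turn $m_{j-1}$ into a kernel $m'$ with marginal $Q_{\eta_j}$. By hypothesis there is $n_j>n_{j-1}$ such that the event $E_j=\{|T_{n_j}-1/2|\le1/j\}$ has $\Pr_{m'}(E_j)\ge1-2^{-j}$.

Let $m_j$ be the splice of $m'$ and the constant kernel $Q_{\eta_j}'$, with weights $1-\eta_j$ and $\eta_j$, at the coordinate $l_j=2^jn_j$. Lemma \ref{L_ker}(c) gives
\[
m_j\in\cK_P,\qquad d(m_j,m_{j-1})\le2\eta_j,\qquad{\Pr}_{m_j}(E_j)\ge1-3\cdot2^{-j}.
\]
The $m_j$ converge to some $m\in\cK_P$, and $n_jd(m,m_j)\le2\cdot2^{-j}$. Hence $\Pr_m(E_j)\ge1-5\cdot2^{-j}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Examples}\label{S_ex}

We first return to the laws of \cite{ZLPP}, for which $\varepsilon_F(x)=xL_F'(x)/L_F(x)$ satisfies \eqref{A2}. Table \ref{T_ex} shows the effect of knowing a bound $c\log^{-\kappa}x$ for $x\ge e$, with $c,\kappa>0$ given. The entry ``no'' means that $\gamma$ is not even estimable in probability.

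\begin{table}[ht]
\centering
\caption{Estimability of the tail index under condition \eqref{A2}}\label{T_ex}
\begin{tabular}{lll}
\hline\hline
Known bound & I.i.d.\ censoring & Ergodic censoring\\
\hline
none & no & no\\
$\varepsilon_F\ge-c\log^{-\kappa}x$ & no & no\\
$\varepsilon_F\le c\log^{-\kappa}x$ & a.s.\ and in every $L_p$ & no\\
$|\varepsilon_F|\le c\log^{-\kappa}x$ & a.s.\ and in every $L_p$ & a.s., but in no $L_p$\\
\hline\hline
\end{tabular}
\end{table}

For the positive entries, let $a_j(S)=\log\{S(e^j)/S(e^{j+1})\}$. The quantity $a_j(\bar F)$ is continuous in $F$ and tends to $1/\gamma(F)$. In the third row $a_j(\bar F)+cj^{-\kappa}\ge1/\gamma(F)$, so
\[
\gamma(F)=\sup_j\frac1{a_j(\bar F)+cj^{-\kappa}}
\]
is lower semicontinuous. These fractions can serve as the $g_j$ in \eqref{est}, which makes the estimator explicit. In the fourth row $a_j\to1/\gamma$ uniformly, so $\gamma$ is continuous.

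For the negative entries, note that $\varepsilon_F=1/\gamma(F)-\lambda_F$.

1. Let $\lambda_{F_k}$ rise linearly from $1$ to $2$ on $[k,k+1]$ and be constant on either side. Then $\varepsilon_{F_k}\ge0$ and $\gamma(F_k)=1/2$. For $\bar F(x)=1/x$ we have $F_k\le2F$ and $\|F_k-F\|\to0$. Lemma \ref{L_dom}(a) gives the first two rows.

2. Let $\lambda_{F_k}$ fall from $2$ to $1$ instead. Then $\varepsilon_{F_k}\le0$ and $\gamma(F_k)=1$, while the limit law has index $1/2$. Theorem \ref{Th_erg}(a), applied to these laws and their limit, gives the third row.

3. The Pareto laws with $\gamma\ge1$ satisfy B2, and their indices are unbounded. Theorem \ref{Th_erg}(b) gives the fourth row.

All these laws have $\gamma\ge1/2$, so the lower bound on the index assumed in \cite{ZLPP} does not remove the obstruction. The third example shows that almost sure estimability does not imply estimability in $L_p$. The reverse implication holds under B1 but fails in general. The proof adapts the idea of Blackwell's theorem \cite{Blackwell} that no Borel function identifies all limits in probability.

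\begin{theorem}\label{Th_sep}
Let $\cW=\{0,1\}^{\mathbb N}$. Let $\cP$ consist of the laws under which the $l$th digit converges in probability, as $l\to\infty$, to a constant $\theta(P)\in\{0,1\}$. Then $\theta$ is estimable in every $L_p$, but not almost surely.
\end{theorem}

\begin{proof}
The $n$th digit of $W_1$ converges to $\theta(P)$ in every $L_p$.

Suppose $T_n$ is almost surely consistent. Being Borel, $T_n$ has a continuous restriction to a dense $G_\delta$ set $C_n\subset\cW^n$ \cite[Theorem 8.38]{Kechris}. Write each $C_n$ as a countable intersection of dense open sets. List all these open sets as $O_1,O_2,\dots$, repeating each infinitely often.

\emph{Padding.} Let $O\subset\cW^n$ be dense and open, $s\in\{0,1\}$ and $0<\eta<1$, and fix a prefix length. We construct a random finite word with two properties. Each of its digits equals $s$ with probability at least $1-\eta$. Appending independent copies of it to any $n$ prefixes gives a cylinder contained in $O$ with probability at least $1-\eta$.

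There are finitely many $n$-tuples of prefixes. Treating them one after another, we find $n$ nonempty words of equal length that extend every tuple to a cylinder in $O$. Let a block equal each of these words with probability $\eta/n$, and be constantly $s$ otherwise. Then $n$ independent blocks form the required tuple with probability at least $(\eta/n)^n$. Concatenating enough independent blocks, each designed for the current prefix length, gives the word. We call it an $(O,s,\eta)$-padding.

\emph{Construction.} We define the digits of $(W_i)$ in stages, as coordinatewise functions of independent mixing sequences. At stage $j$ suppose the first $J$ digits have been defined.

Form an auxiliary sequence $(V_i)$ by appending $(O_r,1,2^{-r})$-paddings for $r=1,2,\dots$, independently over $i$. It is ergodic, its marginal has $\theta=1$, and $(V_1,\dots,V_n)\in C_n$ almost surely for every $n$. Choose $n_j\ge j$ such that $T_{n_j}(V_1,\dots,V_{n_j})>1/2$ with probability greater than $1-2^{-j}$. By continuity on $C_{n_j}$, there is $J'>J$ such that the following event $E_j$ also has probability greater than $1-2^{-j}$: the first $J'$ digits of $V_1,\dots,V_{n_j}$ define a cylinder on whose intersection with $C_{n_j}$ we have $T_{n_j}>1/2$.

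Take an independent stationary mixing Markov chain $(\zeta_i)$ on $\{0,1\}$ with $\Pr(\zeta_i=1)=1/(j+1)$. Make it so slow that $H_j=\{\zeta_1=\dots=\zeta_{n_j}=1\}$ has probability at least $1/(2j+2)$. Let digits $J+1,\dots,J'$ of $W_i$ be those of $V_i$ if $\zeta_i=1$, and zero otherwise. Finish the stage by appending independent $(O_j,0,2^{-j})$-paddings.

The resulting sequence is stationary and mixing, its marginal has $\theta=0$, and $(W_1,\dots,W_n)\in C_n$ almost surely for every $n$. The $H_j$ are independent and their probabilities have infinite sum. By the two Borel--Cantelli lemmas, $E_j\cap H_j$ occurs infinitely often almost surely. On this event $T_{n_j}(W_1,\dots,W_{n_j})>1/2$, a contradiction.
\end{proof}

\section{Conclusion}\label{S_con}

Under B1, whatever can be estimated from all ergodic sequences can be estimated from the empirical law, using only the ergodic theorems of Birkhoff and Kingman. Whenever $L_p$ convergence is possible, it is obtained by truncating at a level built from potentials. For the tail index, a known upper bound on $xL'(x)/L(x)$ tending to zero replaces every mixing assumption under i.i.d.\ censoring. Under ergodic censoring it does not, while a two-sided bound does. The results concern convergence only and give no rates. A characterization for models outside B1 remains open, and by theorem \ref{Th_sep} it will have to distinguish convergence in probability from almost sure convergence.

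\end{document}
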